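# A SHORT PROOF OF QUARTIC CONVERGENCE FOR HIGH ORDER HALLEY TYPE DIRECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** In 2012, Kchouk and Dussault stated that four third order Halley type directions converge with order four for a scalar equation. We prove this for the four directions together, by subtracting one Taylor formula from their defining equations, without expanding any direction in a series. The convergence is local, the root is simple, and the third derivative satisfies a Lipschitz condition at the root. For $C^4$ scalar functions we also obtain the four error constants. Finally, we show that the same proof gives local convergence of order at least four in real Banach spaces, under the corresponding hypotheses.

**AMS Subject Classification:** 49M15, 65H05

**Key Words:** Newton's method, Halley family method, convergence order

## 1. Introduction

The methods of Newton, Chebyshev [2] and SuperHalley [6] approach a root $x^*$ of $F$ by steps $x_{k+1}=x_k+d$. Kchouk and Dussault [7] obtain new directions $d$ by inserting the classical ones into the Taylor polynomial of $F$. Their main result [7, Theorem 1] is that four such directions have quartic convergence in the scalar case.

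The proof given here rests on one remark: up to a fourth order remainder, the exact step $h=x^*-x_k$ solves an equation of the same shape as these directions. After subtracting the two equations, it is enough to know the order to which each inserted direction agrees with $h$. No coefficient has to be computed.

Section 2 recalls the directions and the earlier proofs. Section 3 contains the new proof, which is complete in Sections 3.1 and 3.2, and then two complements that it does not use. Section 4 indicates what remains to be done.

## 2. Preliminaries

### 2.1. The Classical Directions

Throughout, $F$ and its derivatives are evaluated at the current point $x$ unless another point is shown. The directions of Newton ($d_N$), Chebyshev ($d_C$) and SuperHalley ($d_{SH}$, with its auxiliary direction $d_V$) are defined by

$$
\begin{aligned}
&F+\nabla F\,d_N=0, &&F+\nabla F\,d_C+\tfrac12\nabla^2F\,d_N^2=0,\\
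&F+\nabla F\,d_V+\nabla^2F\,d_Vd_N=0,\qquad &&F+\nabla F\,d_{SH}+\tfrac12\nabla^2F\,d_Vd_N=0.
\end{aligned}
$$

### 2.2. The Four Third Order Directions

The directions (3)–(6) of [7] are

$$F+\nabla F\,d_1+\tfrac12\nabla^2F\,d_C^2+\tfrac16\nabla^3F\,d_C^3=0,\tag{1}$$

$$F+\nabla F\,d_2+\tfrac12\nabla^2F\,d_C^2+\tfrac16\nabla^3F\,d_N^3=0,\tag{2}$$

$$F+\nabla F\,\hat d_3+\tfrac12\nabla^2F\,d_N(2d_C-d_N)+\tfrac16\nabla^3F\,d_N^3=0,\tag{3}$$

$$F+\nabla F\,d_{SH3}+\tfrac12\nabla^2F\,d_{SH3}\,d_{SH}+\tfrac16\nabla^3F\,d_{SH3}\,d_{SH}^2=0.\tag{4}$$

### 2.3. Earlier Proofs

The proof in [7] expands $F$, $F'$, $F''$, $F'''$ and $1/F'$ about the root, and then $d_N$, $d_V$, $d_{SH}$ and $d_{SH3}$ in turn. It treats (4) and leaves the three other computations to the reader.

In 2014, Graça [5, Proposition 2.2] proved a result which covers (4) for sufficiently smooth $F$, once $d_{SH}$ is known to be cubically convergent. He computes the derivatives of the iteration map at the root, using Leibniz's rule and a binomial identity.

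Direction (3) is the third order extrapolation of Dussault [4]. In the scalar case it is also Schröder's 1870 method of order four [9]. For this one direction, Taylor's formula for $F^{-1}$ gives a short classical proof; see Cima, Gasull, Mañosa and Mañosas [3] for a recent account. To reach (1), (2) and (4) by that route, one must compute the cubic Taylor polynomial of $F^{-1}$ and match it with the expansion of each direction in powers of $d_N$.

Our proof needs none of these expansions, no derivative of an iteration map and no inverse function. Its two ingredients are classical. Expanding $F$ about the current point and evaluating at the root is the usual proof for Newton's method (see [1]). Gaining one order by substituting an earlier approximation is an old device (see Traub [10]), and it also underlies [5]. Our contribution is to arrange them into one short argument for the whole theorem.

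The companion preprint [8] announces convergence orders for related directions. We know it only through its abstract, so the comparison above does not include it.

## 3. Convergence of the High Order Halley Type Directions

### 3.1. Notations

Let $F$ be a real function of one real variable. We assume:

**(H)** $F$ is three times differentiable near $x^*$, with $F(x^*)=0$ and $F'(x^*)\ne0$, and there is a constant $L$ such that $|F'''(y)-F'''(x^*)|\le L|y-x^*|$ for $y$ near $x^*$.

The last condition is exactly expansion (11) of [7], so we assume no more than is used there. It holds for every $C^4$ function. We put

$$h=x^*-x,\qquad a=\frac{F''(x)}{2F'(x)},\qquad b=\frac{F'''(x)}{6F'(x)}.$$

The error after a step $d$ is $x+d-x^*=d-h$. By (H), the quantities $1/F'$, $a$ and $b$ are bounded near $x^*$. All $\mathcal O$ symbols refer to $x\to x^*$.

After division by $F'(x)$, the definitions of $d_V$ and $d_{SH3}$ become

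$$(1+2a\,d_N)\,d_V=d_N,\qquad M\,d_{SH3}=d_N,\quad\text{where } M=1+a\,d_{SH}+b\,d_{SH}^2.$$

The five directions other than these two and $d_N$ take the form $d=d_N-ap-bq$, with $p$ and $q$ given in Table 1.

| $d$ | $d_C$ | $d_{SH}$ | $d_1$ | $d_2$ | $\hat d_3$ |
|---|---|---|---|---|---|
| $p$ | $d_N^2$ | $d_Vd_N$ | $d_C^2$ | $d_C^2$ | $d_N(2d_C-d_N)$ |
| $q$ | $0$ | $0$ | $d_C^3$ | $d_N^3$ | $d_N^3$ |

Table 1: The directions of the form $d_N-ap-bq$

### 3.2. Quartic Convergence

**Theorem 1** (Kchouk and Dussault [7]). *Assume (H), and let $d$ be any of the directions (1)–(4). There are $r,K>0$ such that, for $|x-x^*|\le r$, the direction $d$ is well defined and*

$$|x+d-x^*|\le K|x-x^*|^4.$$

*The iteration $x_{k+1}=x_k+d$ started in this interval converges to $x^*$, with order at least four.*

*Proof.* Taylor's formula at $x$ gives, for some $\xi$ between $x$ and $x^*$,

$$0=F(x^*)=F+F'h+\tfrac12F''h^2+\tfrac16F'''(\xi)h^3.$$

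By (H), $|F'''(\xi)-F'''(x)|\le2L|h|$. Dividing by $F'$, we get

$$\boxed{d_N=h+ah^2+bh^3+\mathcal O(h^4).}\tag{5}$$

Hence every direction of Table 1 satisfies

$$\boxed{d-h=a(h^2-p)+b(h^3-q)+\mathcal O(h^4).}\tag{6}$$

*Order two.* By (5), $d_N=h+\mathcal O(h^2)$. Since $1+2ad_N=1+\mathcal O(h)$, the direction $d_V$ is well defined and $d_V=h+\mathcal O(h^2)$.

*Order three.* It follows that $d_N^2$ and $d_Vd_N$ are both $h^2+\mathcal O(h^3)$. By (6), $d_C$ and $d_{SH}$ are both $h+\mathcal O(h^3)$.

*Order four.* It follows that $d_C^2$ and

$$d_N(2d_C-d_N)=d_C^2-(d_C-d_N)^2\tag{7}$$

are both $h^2+\mathcal O(h^4)$, while $d_C^3$ and $d_N^3$ are both $h^3+\mathcal O(h^4)$. By (6), $d_1$, $d_2$ and $\hat d_3$ are all $h+\mathcal O(h^4)$.

For the last direction, $M=1+ah+bh^2+\mathcal O(h^3)$. Thus $M\to1$, so $d_{SH3}$ is well defined, and (5) says that $Mh=d_N+\mathcal O(h^4)$. Therefore

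$$d_{SH3}-h=M^{-1}(d_N-Mh)=\mathcal O(h^4).\tag{8}$$

This gives $r$ and $K$ in the four cases. Decrease $r$ so that $Kr^3\le\frac12$. Each step then at least halves the error, so the iterates stay in the interval and converge to $x^*$. □

**Remark 1.** One cannot replace the last condition of (H) by continuity of $F'''$. Let $\rho$ be the remainder in (5). If $F'''$ is only bounded, then $\rho=\mathcal O(h^3)$, and the same steps give $d-h=\rho+\mathcal O(h^4)$ for the four directions. For the $C^3$ function $F(x)=x+|x|^{7/2}$ and $x>0$, we have $\rho=\frac5{16}x^{7/2}/F'(x)$, which is not $\mathcal O(x^4)$.

### 3.3. Error Constants

As in [7], the convergence established so far is an upper bound on the error. Keeping one more term shows that the exponent four is in general exact.

**Proposition 1.** *Let $F$ be $C^4$ near a simple root $x^*$, and put $c_j=F^{(j)}(x^*)/(j!\,F'(x^*))$. For each direction (1)–(4), the ratio $(x+d-x^*)/(x-x^*)^4$ tends, as $x\to x^*$, to the constant in Table 2. The order is exactly four whenever this constant is nonzero.*

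| Direction | Error constant | Value for $F(x)=e^x-1$ |
|---|---|---|
| $d_1$ | $4c_2^3-2c_2c_3+c_4$ | $3/8$ |
| $d_2$ | $4c_2^3-5c_2c_3+c_4$ | $1/8$ |
| $\hat d_3$ | $5c_2^3-5c_2c_3+c_4$ | $1/4$ |
| $d_{SH3}$ | $c_4-c_2c_3$ | $-1/24$ |

Table 2: Error constants, with an example where all four orders are exact

*Proof.* The remainder in (5) and (6) is now $\rho=c_4h^4+o(h^4)$. Also $a\to c_2$ and $b\to c_3$. We have $d_N=h+ah^2+\mathcal O(h^3)$, hence $d_V=h-ah^2+\mathcal O(h^3)$, and (6) yields

$$d_C=h+(b-2a^2)h^3+\mathcal O(h^4),\qquad d_{SH}=h+bh^3+\mathcal O(h^4).$$

So, up to terms $\mathcal O(h^5)$,

$$h^2-d_C^2=(4a^2-2b)h^4,\quad (d_C-d_N)^2=a^2h^4,\quad h^3-d_C^3=0,\quad h^3-d_N^3=-3ah^4.$$

With (6) and (7), this gives the first three constants. The fourth follows from (8) and

$$d_N-Mh=ah(h-d_{SH})+bh(h^2-d_{SH}^2)+\rho=-ab\,h^4+\rho+\mathcal O(h^5).\qquad\square$$

**Remark 2.** The constant for $\hat d_3$ is the classical one for Schröder's method. With $e=x-x^*$, the proof also gives $d_{SH}=-e-c_3e^3+\mathcal O(e^4)$. Formula (16) of [7] contains an extra term $-4c_2^2e^3$, which does not affect the order found there.

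### 3.4. Multi-Dimensional Convergence

The extension to Banach spaces is proposed in [7, Section 4.1]. For local convergence, the proof above already provides it. Products of directions in Section 2 are now read as arguments of the multilinear maps $\nabla^2F$ and $\nabla^3F$.

**Theorem 2.** *Let $X$ and $Y$ be real Banach spaces, and let $F$, with values in $Y$, be three times Fréchet differentiable near $x^*\in X$. Assume that $F(x^*)=0$, that $\nabla F(x^*)$ has a bounded inverse, and that*

$$\|\nabla^3F(y)-\nabla^3F(x^*)\|\le L\|y-x^*\|\quad\text{for } y \text{ near } x^*.$$

*Then the conclusions of Theorem 1 hold, with norms in place of absolute values and a ball in place of the interval.*

*Proof.* By the Neumann series, $\nabla F(x)^{-1}$ exists and is bounded near $x^*$. So the multilinear maps $a=\frac12\nabla F^{-1}\nabla^2F$ and $b=\frac16\nabla F^{-1}\nabla^3F$ are uniformly bounded there. Read $a\,uv$ as $a(u,v)$, $b\,uvw$ as $b(u,v,w)$, and $\mathcal O(h^m)$ as $\mathcal O(\|h\|^m)$. The proof of Theorem 1 uses four facts, and each remains true.

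- *Taylor's formula.* Apply the scalar formula to $t\mapsto\varphi(F(x+th))$, where $\varphi$ is a linear functional of norm one. Taking the supremum over $\varphi$ gives $\|F+\nabla F\,h+\frac12\nabla^2F\,h^2+\frac16\nabla^3F\,h^3\|\le\frac L3\|h\|^4$. This proves (5), and hence (6).

- *Products.* If $u,v,w$ are all $h+\mathcal O(h^m)$ with $m\ge1$, then $a(u,v)=a(h,h)+\mathcal O(h^{m+1})$ and $b(u,v,w)=b(h,h,h)+\mathcal O(h^{m+2})$. To see this, replace one argument at a time.

- *The two divisions.* The operators $I+2a(\cdot,d_N)$ and $M=I+a(\cdot,d_{SH})+b(\cdot,d_{SH},d_{SH})$ are $I+\mathcal O(h)$. By the Neumann series, so are their inverses.

- *Identity (7).* Since $a$ is symmetric, $a(d_N,2d_C-d_N)=a(d_C,d_C)-a(d_C-d_N,d_C-d_N)$.

The three steps of that proof, and its last paragraph, now apply in the same order. □

## 4. Research Perspectives

All our results assume that a regular root exists and that the starting point is close to it. The Kantorovich type theorem suggested in [7], whose hypotheses would bear only on the starting point, is not proved here. The global algorithm of that paper is not analysed either.

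To conclude, the quartic convergence of the four directions comes from a single comparison with the exact step. An error in the inserted directions is damped by a factor $h$ in the quadratic term and by a factor $h^2$ in the cubic term. The same accounting should help in choosing the cheapest directions to insert at higher orders.
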